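# THE SHAPE OF THE DELETED SET IN CROSS-VALIDATION WITH DEPENDENT ERRORS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

For kernel regression on a line with ARMA errors, cross-validation is repaired by leaving out enough neighbors. On a planar lattice, the shape of the deleted set is shown to have an effect that does not fade with its size. The errors are linear fields with spectral density bounded above and below, whose covariances are summable apart from a term homogeneous of degree $-2$. Deleted sets are small relative to the smoothing window. For a scalar bandwidth, exactly one symmetric star shape, determined by the kernel, is asymptotically optimal for all such errors. For a bandwidth matrix and the radial Epanechnikov or biweight kernel, every deletion scheme that does not depend on the candidate matrix loses an unbounded factor in risk on one of two explicit fields. A hole of the correct shape that moves with the matrix is asymptotically optimal throughout the class, provided this shape is convex, as it is for radial kernels.

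*AMS subject classifications.* Primary 62G08; secondary 62G20, 62M40.

*Key words and phrases.* Bandwidth matrix, block cross-validation, conditionally summable covariance, modified cross-validation, random field.

## 1. Introduction.

Kernel smoothing estimates a trend by local averaging, and its accuracy is governed by the bandwidth. With independent errors, cross-validation makes an asymptotically optimal choice; see Härdle and Marron (1985). With dependent errors, it confuses noise with trend; see Hart (1991) and Opsomer, Wang and Yang (2001).

Chu and Marron (1991) analyzed the remedy of leaving out $2l+1$ consecutive observations. For ARMA errors with autocovariance $\gamma$, they showed that the remaining bias is governed by $\sum_{k>l}\gamma(k)$, and so disappears as $l$ grows. The remedy is now common for spatial data, where one deletes a buffer around each point or a whole block. See Carmack et al. (2009), Roberts et al. (2017) and Wood (2024), and, for bandwidth matrices, Meilán-Vila, Crujeiras and Francisco-Fernández (2021). A centered interval has only a length, but a planar set also has a shape. This paper asks which shape should be left out.

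If $\gamma$ is absolutely summable, the shape has no first order effect. On a line, every bounded rational spectral density has summable covariances. In the plane this fails, because a common zero of numerator and denominator need not cancel. With $\sigma_i=\sin^2(\omega_i/2)$ and $\tau>0$, the simplest examples are

$$f^{(i)}(\omega)=\tau+\frac{\sigma_i}{\sigma_1+\sigma_2},\qquad i=1,2. \tag{1.1}$$

These describe the two slopes of the intrinsic autoregression studied by Besag and Mondal (2005), observed with white noise. Their limits at the origin depend on the direction of approach. Such behavior is forced on any curl-free or divergence-free lattice vector field whose total spectrum is continuous and positive at the origin, since the components share that total in the proportions $\sigma_i/(\sigma_1+\sigma_2)$. Kernel estimators keep their usual rate under (1.1), but the covariances are only conditionally summable.

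Section 3 treats a class of linear fields that allows both (1.1) and summable covariances. Deleted sets are small relative to the window. For a scalar bandwidth, we find the limit of the selected bandwidth. Among symmetric star-shaped holes, exactly one shape is asymptotically optimal over the class. For a kernel decreasing along rays, it is the geometric mean of the kernel's level sets. A square hole with a round kernel can send the bandwidth to the bottom of the search range. For sufficiently smooth kernels, no periodic tiling by convex polygons makes block cross-validation optimal over the class.

For a bandwidth matrix and a radial kernel, even a round hole fails. Under (1.1), no scheme that ignores the candidate matrix is optimal, even if it is designed with knowledge of the trend and the covariances. For the usual radial kernels and $\tau<1/2$, each such scheme loses an unbounded factor on one of the two fields. Optimality is restored by letting a hole of the correct shape move with the matrix. This is proved whenever that shape is convex, and it uses no estimate of the covariances.

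The closest earlier results are as follows. Hall, Lahiri and Polzehl (1995) studied the number of observations to delete on a line, including under long-range dependence. Francisco-Fernández and Opsomer (2005) corrected a spatial criterion through a parametric covariance. The bimodal kernels of De Brabanter, Cao, Gijbels and Opsomer (2018) and the annular kernels of Liu and Kong (2025) already contain the idea of a deleted region that scales with the bandwidth. Their theory concerns random designs and absolutely integrable correlations that depend on distance only, where the present effect is absent. Nordman and Lahiri (2004) found an effect of block shape on the accuracy, though not the consistency, of subsampling variance estimators. The shape dependence of conditionally convergent sums is classical in electrostatics; see de Leeuw, Perram and Smith (1980) and Yaghjian (1980). We know of no earlier treatment of its consequences for cross-validation.

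The model and the schemes are defined in Section 2, and the results are stated in Section 3. Section 4 works out two examples. Proofs are in Section 5.

## 2. Regression model and deletion schemes.

There are $n^2$ observations

$$Y_j=m(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j\in\{1,\dots,n\}^2. \tag{2.1}$$

The errors form a stationary field on $\mathbb Z^2$ with mean 0, whose law does not depend on $n$. Its covariance and spectral density are related by $\gamma(k)=(2\pi)^{-2}\int_{[-\pi,\pi]^2}e^{ik\cdot\omega}f(\omega)\,d\omega$.

For a kernel $K$ and a symmetric positive definite matrix $H$, the Nadaraya–Watson estimator is

$$\hat m(x_j)=\sum_k w_kY_{j+k},\qquad w_k=\frac{K((nH)^{-1}k)}{\sum_{i\in\mathbb Z^2}K((nH)^{-1}i)}. \tag{2.2}$$

Its loss and risk are

$$d_A(H)=n^{-2}\sum_j\big(\hat m(x_j)-m(x_j)\big)^2W(x_j),\qquad d_M(H)=E\,d_A(H).$$

The weight $W$ vanishes near the boundary, so all observations needed here exist for large $n$.

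A *deletion scheme* assigns to each $j$ a nonrandom finite set of lags $E_j\subset\mathbb Z^2$ containing 0. Its score is

$$\mathrm{CV}(H)=n^{-2}\sum_j\big(\hat m_j(x_j)-Y_j\big)^2W(x_j),\qquad \hat m_j(x_j)=\frac{\sum_{k\notin E_j}w_kY_{j+k}}{\sum_{k\notin E_j}w_k}, \tag{2.3}$$

with $0/0=0$. Let $\hat H$ minimize the score over a search set $\mathcal H_n$, and put

$$Q_n=d_M(\hat H)\big/\min_{H\in\mathcal H_n}d_M(H).$$

The scheme is *asymptotically optimal* if $Q_n\to1$ in probability.

Write $e_\theta=(\cos\theta,\sin\theta)$. A *shape* is a set $D=\{te_\theta:0\le t\le\rho_D(\theta)\}$, where $\rho_D$ is positive, continuous and of period $\pi$. Three schemes are of particular interest.

*Holes.* Here $E_j=\mathbb Z^2\cap lD$. For $D=[-1,1]^2$ and integer $l$, this is leave-$(2l+1)^2$-out cross-validation.

*Blocks.* Tile the plane by the translates, along a lattice, of finitely many convex polygons $T_i$, and dilate the tiling by $l$. Assign each boundary point to one adjacent tile. Then $E_j$ consists of those $k$ for which $j+k$ is in the same tile as $j$. With $|\cdot|$ denoting area, put $g(x)=\sum_i|T_i\cap(T_i-x)|\big/\sum_i|T_i|$.

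*Moving holes.* Here $E_j=\mathbb Z^2\cap\delta nHD$, for a small $\delta>0$.

A scheme is *fixed* if the $E_j$ do not depend on $H$. They may depend on $n$ and $j$, and even on $m$ and $\gamma$. Let $L$ be the smallest number, at least 1, such that all $E_j$ lie in $\{|k|\le L\}$. A fixed scheme is *small for* a sequence $h$ if either

$$L=o(nh^{4/3}),\qquad\text{or}\qquad L=o(nh)\text{ and all }E_j\text{ equal one symmetric set}. \tag{2.4}$$

The optimal $h$ is of order $n^{-1/3}$, so the window has radius of order $n^{2/3}$. The two bounds are then $o(n^{5/9})$ and $o(n^{2/3})$. The stricter one prevents lopsided deletion from adding bias.

## 3. Results.

The following assumptions are in force throughout, and limits are as $n\to\infty$.

(A.1) The function $m$ is twice continuously differentiable on $[0,1]^2$, with Hessian $m''$. The weight $W$ is a Lipschitz probability density with support in $(0,1)^2$. Also, $\int\{\operatorname{tr}(\Sigma m'')\}^2W>0$ for every nonnegative definite $\Sigma\ne0$.

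(A.2) The kernel $K$ is an even, Lipschitz, compactly supported probability density on $\mathbb R^2$, with $\kappa=K(0)>0$. We write $R=\int K^2$ and $\Sigma_K=\int xx^{\mathsf T}K(x)\,dx$.

(A.3) The errors are $\varepsilon_j=\sum_i\psi_i\xi_{j-i}$, where $\sum\psi_i^2<\infty$ and the $\xi_i$ are iid with mean 0, variance 1 and all moments finite. The density $f$ is bounded and bounded away from 0.

(A.4) The covariance is $\gamma(k)=G(k)+r(k)$, where $\sum|r(k)|<\infty$, $G(0)=0$ and $G(te_\theta)=\Omega(\theta)/t^2$. The function $\Omega$ is Lipschitz, has period $\pi$ and satisfies $\int\Omega=0$.

(A.5) The cardinality of $\mathcal H_n$ is bounded by a power of $n$. Its members have eigenvalues in $[h_-,h_+]$, where $nh_-\to\infty$ and $h_+\to0$.

Integrals in $\theta$ are over $[0,2\pi]$. We call $\mathcal H_n$ *scalar* if it consists of matrices $hI$, where $h$ runs over a grid from $h_-$ to $h_+$ whose consecutive ratios tend uniformly to 1, with $n^{1/3}h_-\to0$ and $n^{1/3}h_+\to\infty$. In this case $\hat h$ and $h_M$ denote the minimizers of $\mathrm{CV}$ and $d_M$. We call $\mathcal H_n$ *full* if every positive definite matrix is the limit of a sequence $n^{1/3}H_n$ with $H_n\in\mathcal H_n$.

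It is shown in Section 5 that $S=\lim_{t\to\infty}\sum_{|k|\le t}\gamma(k)$ exists. More generally, for suitable $\phi$, the sum $\sum_k\phi(k/t)\gamma(k)$ tends to

$$\Lambda(\phi)=S\phi(0)+\int\Omega(\theta)\int_0^\infty\big\{\phi(te_\theta)-\phi(0)1(t\le1)\big\}\frac{dt}{t}\,d\theta. \tag{3.1}$$

The risk has the familiar form $d_M(hI)\sim V(nh)^{-2}+B(I)h^4$, where

$$V=\Lambda(K*K)>0,\qquad B(H)=\tfrac14\int\{\operatorname{tr}(H\Sigma_KHm'')\}^2W.$$

The first result shows how (A.4) arises for rational spectra.

**PROPOSITION 1.** *Let $f=P_1/P_2$ be bounded, where $P_1,P_2$ are nonnegative even trigonometric polynomials. Suppose that, for some integer $d\ge0$, $P_2(\omega)/|\omega|^{2d}$ is bounded away from $0$ and $\infty$ on $[-\pi,\pi]^2\setminus\{0\}$. Then*

$$f_0(\theta)=\lim_{t\downarrow0}f(te_\theta)=a_0+\sum_{p\ge1}(a_p\cos2p\theta+b_p\sin2p\theta)$$

*exists, and* (A.4) *holds with $S=a_0$ and*

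$$\Omega(\theta)=\pi^{-1}\sum_{p\ge1}(-1)^pp\,(a_p\cos2p\theta+b_p\sin2p\theta).$$

*Every positive trigonometric polynomial in $2\theta$ is the limit $f_0$ of such an $f$ that is bounded away from $0$.*

Define the *shape of the kernel*, $D_K$, by the radial function

$$\rho_K(\theta)=\exp\int_0^\infty\big\{K(te_\theta)/\kappa-1(t\le1)\big\}\frac{dt}{t}. \tag{3.2}$$

**THEOREM 1.** *Let $\mathcal H_n$ be scalar. Use holes or blocks with $l\to\infty$, and suppose the scheme is small for $h_-$. Put*

$$V_*=V+2\kappa\int\Omega\log(\rho_D/\rho_K)\quad\text{for holes},\qquad V_*=V+2\kappa\Lambda(g)-2\Lambda(K)\quad\text{for blocks}.$$

*Then, in probability,*

$$\hat h/h_M\to t_*=\{\max(V_*,0)/V\}^{1/6},\qquad Q_n\to(2t_*^{-2}+t_*^4)/3\in[1,\infty].$$

*If $V_*<0$, then $\hat h/h_-\to1$ in probability.*

**THEOREM 2.** *Consider the setting of Theorem* 1.

(i) *Holes of shape $D$ are asymptotically optimal for all errors satisfying* (A.3) *and* (A.4) *if and only if $D$ is a dilate of $D_K$. Any other shape fails for a Gaussian field with rational spectral density.*

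(ii) *Suppose the Fourier transform of $K$ is $O(|\omega|^{-a})$ for some $a>2$. For blocks from any tiling in Section* 2, *the limit $t_*$ is unbounded over the Gaussian fields with rational spectral density that satisfy* (A.3) *and* (A.4).

We turn to bandwidth matrices. For radial $K$, the limit of $n^{4/3}d_M(n^{-1/3}A)$ is

$$M(A)=\frac{R\,u(A)}{\det A}+B(A),\qquad u(A)=S-\int\Omega(\theta)\log|A^{-1}e_\theta|\,d\theta. \tag{3.3}$$

A small fixed scheme affects the score, to first order, only through the number

$$s_n=n^{-2}\sum_jW(x_j)\sum_{k\in E_j}\gamma(k).$$

**THEOREM 3.** *Let $K$ be radial and $\mathcal H_n$ full. Consider any fixed scheme that is small for $n^{-1/3}$.*

(i) *Suppose no minimizer of $M$ is a critical point of $u$. Then $P(Q_n>c_0)\to1$ for a constant $c_0>1$ that does not depend on the scheme.*

(ii) *If $\limsup s_n<\{1-R/(2\kappa)\}u(A)$ for some $A$, then $Q_n\to\infty$ in probability.*

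**COROLLARY 1.** *In the setting of Theorem* 3, *let $P^{(i)}$ refer to errors with the density $f^{(i)}$ of* (1.1). *The conclusion of Theorem* 3(i) *holds under each $P^{(i)}$, for every $m$ satisfying* (A.1). *If $R(1+\tau)<\kappa$, then*

$$\max_{i=1,2}P^{(i)}(Q_n>C)\to1\qquad\text{for every }C<\infty.$$

**THEOREM 4.** *Suppose $D_K$ is convex. Use the moving hole $E_j=\mathbb Z^2\cap\delta nHD_K$, where $\delta\to0$ and $\delta nh_-\to\infty$. Then, for every search set satisfying* (A.5) *and all errors satisfying* (A.3) *and* (A.4),

$$Q_n\to1\quad\text{and}\quad d_A(\hat H)\big/\min_{H\in\mathcal H_n}d_A(H)\to1\qquad\text{in probability}.$$

REMARK 3.1. If $K$ decreases along rays, then $\log\rho_K$ is the average, over $0<y<\kappa$, of the log radial function of $\{K>y\}$. For radial $K$, the set $D_K$ is a disc. For the product Epanechnikov kernel it is not the square. By (3.2), it is a dilate of the convex set $\{\max(|x_1|,|x_2|)e^{v^2/4}\le1\}$, where $v$ is the ratio of the smaller of $|x_1|,|x_2|$ to the larger. The construction (3.2) is known in convex geometry, as the limit at exponent 0 of the bodies of Ball (1988); see also Gardner and Zhang (1998).

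REMARK 3.2. Summable covariances are the case $\Omega=0$, in which $V_*=V$ for all shapes and tilings. On a line the analogue of $\Omega$ is an even function on $\{-1,1\}$ with sum 0, so it vanishes. For radial $K$, symmetry gives partial protection. By (3.1), only the harmonics of $\Omega$ whose order is divisible by 4 affect square holes and square blocks. Only those whose order is divisible by 6 affect regular hexagonal blocks.

REMARK 3.3. The mechanism behind Theorem 3 is a reversal of sign. The true variance constant is $Ru(A)$. A fixed scheme replaces it by $2\kappa s_n-(2\kappa-R)u(A)$, and $R\le\kappa$ when $K$ is largest at 0. Thus the window shapes that pass the most noise appear to pass the least.

The condition in Theorem 3(i) is mild. Put $z=(A_{22}-A_{11}-2iA_{12})/\operatorname{tr}A$, a point of the open unit disc that determines $A$ up to scale. Then $|A^{-1}e_\theta|$ is a constant multiple of $|1+ze^{-2i\theta}|$. Expanding the logarithm gives

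$$u(A)=S+\operatorname{Re}\sum_{p\ge1}\frac{(-z)^p}{p}\int\Omega(\theta)e^{-2ip\theta}\,d\theta. \tag{3.4}$$

If $\Omega\ne0$, this is a nonconstant harmonic function of $z$. The condition then excludes only a discrete set of optimal window shapes.

REMARK 3.4. Theorem 4 needs no fixed bound on the eccentricity of the candidate matrices, and it allows $\delta\to0$ arbitrarily slowly. The results are of first order, and no limiting distribution is claimed. Unbounded spectra are not covered, nor are fixed schemes that violate (2.4).

## 4. Examples.

The figures in this section are calculated limits. No simulation was carried out. The kernel is the radial biweight $K(x)=(3/\pi)(1-|x|^2)_+^2$, for which $R/\kappa=3/5$.

First take a scalar bandwidth, the square hole $D=[-1,1]^2$ and

$$f(\omega)=\tau+\{(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)\}^4. \tag{4.1}$$

Here $f_0=\tau+\cos^42\theta$. By Proposition 1, $S=\tau+3/8$ and $\Omega=\pi^{-1}(\cos4\theta+\frac12\cos8\theta)$. On $[0,\pi/4]$ we have $\rho_D=1/\cos\theta$. Symmetry and integration by parts give

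$$\int\Omega\log\rho_D=-\frac1\pi\int_0^{\pi/4}\Big(2\sin4\theta+\frac12\sin8\theta\Big)\tan\theta\,d\theta=\frac58-\frac7{3\pi}.$$

Hence $V=R(\tau+3/8)$, while

$$V_*=R\Big(\tau+\frac{59}{24}-\frac{70}{9\pi}\Big)\approx R(\tau-0.01741).$$

Table 1 gives the resulting limits. They are the same for every sequence $l$ allowed in Theorem 1. For round holes and for regular hexagonal blocks, every entry would be 1.

TABLE 1

*Limits for leave-$(2l+1)^2$-out cross-validation under* (4.1)

| $\tau$ | 1 | 0.2 | 0.05 | 0.02 | 0.01 |
|---|---|---|---|---|---|
| $\hat h/h_M$ | 0.95 | 0.83 | 0.65 | 0.43 | 0 |
| $Q_n$ | 1.01 | 1.13 | 1.63 | 3.57 | $\infty$ |

Next take a full search set and the density $f^{(1)}$ of (1.1). Here $S=\tau+1/2$ and $\Omega=-(2\pi)^{-1}\cos2\theta$, so (3.4) gives

$$u(A)=\tau+A_{22}/\operatorname{tr}A. \tag{4.2}$$

Consider round holes, square holes, square blocks or regular hexagonal blocks, with $l\to\infty$ and the scheme small for $n^{-1/3}$. By symmetry and the proof of Theorem 1, each has $s_n\to\tau+1/2$. Since $\sup u=\tau+1$, Theorem 3(ii) gives $Q_n\to\infty$ for all four whenever $\tau<2/3$. For the radial Epanechnikov kernel, $R/\kappa=2/3$ and the condition is $\tau<1/2$. The moving elliptical hole of Theorem 4 has $Q_n\to1$ for every $\tau>0$.

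## 5. Proofs.

The letter $c$ denotes positive constants that may change from line to line. The *cell* of $k\in\mathbb Z^2$ is the closed unit square centered at $k$, and $\operatorname{osc}_k\phi$ is the oscillation of $\phi$ on it. Put

$$\phi_A(x)=\phi(A^{-1}x),\qquad\hat\phi(\omega)=\int\phi(x)e^{-i\omega\cdot x}dx,\qquad\eta(\ell)=\ell^{-1}+\sum_{|k|\ge\ell}|r(k)|.$$

For a given $H$, let $J=nH$ and $N=\det J$, and let $\lambda$ be the smaller eigenvalue of $J$. Let $\mathrm{CV}^\circ(H)=\mathrm{CV}(H)-n^{-2}\sum_j\varepsilon_j^2W(x_j)$, which has the same minimizers as $\mathrm{CV}$. By (A.4), for $t\ge1$,

$$\sum_{|k|\le t}|\gamma(k)|\le c\log(2t),\qquad\sum_{|k|\le t}|k||\gamma(k)|\le ct. \tag{5.1}$$

We also use Theorem 2 of Whittle (1960). For each $q\ge2$ it gives

$$\Big\|\sum a_i\xi_i\Big\|_q\le c_q\Big(\sum a_i^2\Big)^{1/2},\qquad\Big\|\sum a_{ij}(\xi_i\xi_j-E\xi_i\xi_j)\Big\|_q\le c_q\Big(\sum a_{ij}^2\Big)^{1/2}. \tag{5.2}$$

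These bounds extend to infinite sums by truncation.

Two elementary estimates are needed. First, let $\phi$ be bounded, measurable, compactly supported and zero on $\{|x|<\ell\}$, where $\ell\ge2$. On the cell of $k\neq0$ we have $|G(x)-G(k)|\le c|k|^{-3}$. Comparing sum and integral cell by cell gives

$$\Big|\sum_k\phi(k)\gamma(k)-\int\phi G\Big|\le c\,\eta(\ell)\sup|\phi|+c\sum_{k\ne0}|k|^{-2}\operatorname{osc}_k\phi. \tag{5.3}$$

Second, suppose $\mathcal S\subset\{k\in\mathbb Z^2:|k|\ge\ell/2\}$ has at most $at$ points in $\{|k|\le t\}$ for every $t$. Summing over dyadic rings gives

$$\sum_{k\in\mathcal S}|k|^{-2}\le ca/\ell. \tag{5.4}$$

The cells that meet a closed convex curve obey this count with an absolute constant $a$, since the curve consists of four monotone arcs.

**LEMMA 1.** *The limit $S$ exists. Let $\phi$ be bounded, compactly supported and almost everywhere continuous, with $|\phi(x)-\phi(0)|\le c|x|$. Then $\sum_k\phi(k/t)\gamma(k)\to\Lambda(\phi)$ as $t\to\infty$. The convergence is uniform over functions with a common Lipschitz constant and supports in a common bounded set.*

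PROOF. Apply (5.3) and (5.4) to the indicator of $\{\ell<|x|\le\ell'\}$. Its integral against $G$ is 0, so the sum of $\gamma$ over this ring is $O(\eta(\ell))$. Thus $S$ exists.

It remains to treat $\phi_1=\phi-\phi(0)1(|x|\le1)$, which satisfies $|\phi_1(x)|\le c|x|$. By dominated convergence, $\sum\phi_1(k/t)r(k)\to0$. By homogeneity,

$$\sum_k\phi_1(k/t)G(k)=t^{-2}\sum_k(\phi_1G)(k/t).$$

The disc $|x|\le a$ contributes at most $ca$ to this Riemann sum and to $\int\phi_1G$. Outside the disc the integrand is Riemann integrable. Hence the sum tends to $\int\phi_1G$, which is the second term of (3.1). Each step is uniform over the stated families. □

**LEMMA 2.** *Uniformly on $\mathcal H_n$, for large $n$,*

$$d_M(H)\ge c(N^{-1}+\|H\|^4)\ge cn^{-4/3}. \tag{5.5}$$

*Uniformly over $H=hA\in\mathcal H_n$ with $A$ in a compact set of positive definite matrices,*

$$d_M(H)=N^{-1}\Lambda((K*K)_A)+B(H)+o(N^{-1}+h^4), \tag{5.6}$$

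*and $\Lambda((K*K)_A)\ge R\inf f$.*

PROOF. The cells of the lattice $J^{-1}\mathbb Z^2$ have area $1/N$ and diameter at most $2/\lambda$. So, for Lipschitz $\phi$ with compact support,

$$N^{-1}\sum_k\phi(J^{-1}k)=\int\phi+O(1/\lambda).$$

In particular, $\max w_k\le c/N$ and $N\sum w_k^2\to R$. Since $\sum w_kk=0$, Taylor's theorem shows that the bias at $x_j$ is $\frac12\operatorname{tr}(H\Sigma_KHm''(x_j))+o(\|H\|^2)$. Its weighted mean square is $B(H)+o(\|H\|^4)$. By (A.1) and compactness, $B(H)\ge c\|H\|^4$. The variance is at least $(\inf f)\sum w_k^2$. Since $N\le n^2\|H\|^2$, this proves (5.5).

The variance equals $\sum_k\gamma(k)\sum_iw_iw_{i+k}$. For $H=hA$, the inner sum vanishes when $|k|>cnh$, and otherwise equals $N^{-1}\{(K*K)_A(k/(nh))+O(1/(nh))\}$. Now (5.1) and Lemma 1 give (5.6). The lower bound on the variance gives the last assertion. □

**LEMMA 3.** *Put $p_j=\sum_{k\in E_j}w_k$, where $E_j$ may depend on $H$. Suppose that, uniformly in $j$ and over a subset of $\mathcal H_n$,*

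$$p_j\to0,\qquad\sum_{k\in E_j}w_kk=o(n\|H\|^2). \tag{5.7}$$

*Then, uniformly over that subset,*

$$\mathrm{CV}^\circ(H)=d_M(H)(1+o_P(1))-2X(H),$$

*where*

$$X(H)=n^{-2}\sum_j\frac{W(x_j)}{1-p_j}\sum_{k\notin E_j}w_k\gamma(k).$$

*Also, $d_A(H)=d_M(H)(1+o_P(1))$ uniformly on $\mathcal H_n$.*

PROOF. Let $v_{jk}$ be the weight of $Y_{j+k}$ in $\hat m_j(x_j)-\hat m(x_j)$. Then

$$\sum_kv_{jk}=0,\quad\sum_k|v_{jk}|=2p_j,\quad\max_k|v_{jk}|\le c/N,\quad\sum_kv_{jk}k=o(n\|H\|^2).$$

So this difference has mean $o(\|H\|^2)$ and variance at most $(\sup f)\sum_kv_{jk}^2=o(1/N)$. By (5.5) and the triangle inequality, the estimates $\hat m_j(x_j)$ have risk $d_M(H)(1+o(1))$. Expanding the square in (2.3) now gives

$$E\,\mathrm{CV}^\circ(H)=d_M(H)(1+o(1))-2X(H).$$

Let $\Pi$ be the weight matrix of the $\hat m_j(x_j)$ and $b$ their bias vector, with the rows where $W(x_j)=0$ set to zero. Let $\mathbf W=\operatorname{diag}W(x_j)$. The random part of $n^2\mathrm{CV}^\circ(H)$ is

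$$\varepsilon^{\mathsf T}(\Pi^{\mathsf T}\mathbf W\Pi-2\mathbf W\Pi)\varepsilon+2b^{\mathsf T}\mathbf W(\Pi-I)\varepsilon.$$

For large $n$, the row and column sums of $\Pi$ are at most 2, so $\|\Pi\|\le2$. The Frobenius norm of $\Pi$ is at most $cnN^{-1/2}$, and $|b|\le cn\|H\|^2$. Moreover, $\varepsilon=\Psi\xi$ for an operator with $\|\Psi\|^2\le\sup f$. Thus (5.2) and (5.5) give

$$\|\mathrm{CV}^\circ(H)-E\,\mathrm{CV}^\circ(H)\|_q\le c_qn^{-1}(N^{-1/2}+\|H\|^2)\le c_qn^{-1/3}d_M(H).$$

Take $q$ large, apply Markov's inequality and sum over the polynomially many $H$. The same bounds apply to $n^2d_A$, whose random part is $\varepsilon^{\mathsf T}\Pi^{\mathsf T}\mathbf W\Pi\varepsilon+2b^{\mathsf T}\mathbf W\Pi\varepsilon$ with nothing deleted. □

**LEMMA 4.** *Let a fixed scheme be small for $h_0$, where $h_0=O(n^{-1/3})$. Uniformly over $H=hA\in\mathcal H_n$ with $h\ge h_0$ and $A$ in a compact set of positive definite matrices,*

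$$\mathrm{CV}^\circ(H)=\frac{\Lambda((K*K)_A)-2\Lambda(K_A)+2\kappa s_n}{N}+B(H)+o_P\big((1+|s_n|)(N^{-1}+h^4)\big).$$

PROOF. We have $p_j\le cL^2/(nh)^2\to0$. The sum in (5.7) is 0 for a symmetric set. In the other case of (2.4), it is $O(L^3/(nh)^2)=o(nh^2)$. So Lemma 3 applies.

Since $|K_A(k/(nh))-\kappa|\le c|k|/(nh)$, Lemma 1 and (5.1) give, uniformly in $j$,

$$\sum_{k\notin E_j}K_A(k/(nh))\gamma(k)=\Lambda(K_A)-\kappa\sum_{k\in E_j}\gamma(k)+o(1).$$

It remains to remove the factor $(1-p_j)^{-1}$ from $X(H)$. If the $E_j$ coincide, it is a common factor $1+o(1)$. Otherwise $p_j=O(h_0^{2/3})=O(n^{-2/9})$, while the displayed sum is $O(\log n)$. In both cases,

$$NX(H)=\Lambda(K_A)-\kappa s_n+o(1+|s_n|).$$

Combine this with Lemma 3 and (5.6). □

PROOF OF PROPOSITION 1. Let $U_i$ be the Taylor term of $P_i$ of degree $2d$. The lower terms vanish, and by evenness so does the term of degree $2d+1$. Also, $U_2>0$ off the origin. Thus $f_0=U_1/U_2$, viewed as a function on $\mathbb R^2$ that is homogeneous of degree 0. By the quotient rule, the derivatives of $f-f_0$ of order $\nu\le2$ are $O(|\omega|^{2-\nu})$ near 0.

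Let $\chi$ be smooth, equal to 1 near 0 and supported in $(-\pi,\pi)^2$. Then $f-\chi f_0$ has a Lipschitz gradient on the torus. Its Fourier coefficients $c_k$ satisfy $\sum|k|^4|c_k|^2<\infty$, so they are summable by the Cauchy–Schwarz inequality.

We use Stein (1970, Chapter III, Theorems 5 and 6). A multiplier that is smooth off the origin and homogeneous of degree 0 is the transform of a point mass plus a principal value kernel $\Omega(\theta)/|x|^2$, where $\Omega$ is smooth with mean 0. A harmonic of order $2p$ in $\Omega$ appears in the multiplier with the factor $(-1)^p\pi/p$. Hence, off the origin, the inverse transform of $f_0$ is $G$, with the stated $\Omega$. That of $(1-\chi)f_0$ is $O(|x|^{-4})$, because the fourth derivatives of this function are integrable. So the Fourier coefficients of $\chi f_0$ are $G(k)+O(|k|^{-4})$, and (A.4) follows.

Now let $\phi$ be Lipschitz and compactly supported, with $\hat\phi$ integrable. Fourier inversion, applied first to the Fejér means of $f$, gives $\sum\phi(k/t)\gamma(k)=(2\pi)^{-2}\int\hat\phi(\omega)f(\omega/t)\,d\omega$. By Lemma 1 and dominated convergence,

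$$\Lambda(\phi)=(2\pi)^{-2}\int f_0(\theta)\int_0^\infty\hat\phi(te_\theta)\,t\,dt\,d\theta. \tag{5.8}$$

Taking $\phi$ smooth and radial gives $S=a_0$.

Finally, a positive trigonometric polynomial in $2\theta$ with minimum $\tau$ can be written as $\tau+U(\omega)/|\omega|^{2d}$, where $U\ge0$ is a homogeneous polynomial of degree $2d$. It is the limit of

$$f=\tau+U(\sin\omega_1,\sin\omega_2)/(4\sigma_1+4\sigma_2)^d.\qquad\square$$

PROOF OF THEOREM 1. We first find the limit of $s_n$. For holes, Lemma 1 gives $s_n\to\Lambda(1_D)=S+\int\Omega\log\rho_D$. By (3.2), $\Lambda(K)=\kappa(S+\int\Omega\log\rho_K)$.

For blocks, put $g_i(x)=|T_i\cap(T_i-x)|$, which is Lipschitz. A translate of $lT_i$ contains $l^2g_i(k/l)+O(l)$ lattice pairs $(j,j+k)$, and none if $|k|>cl$. Across a tile, $W(x_j)$ varies by $O(l/n)$. By (5.1), the tile therefore contributes

$$(l/n)^2\Big\{W(x)\sum_kg_i(k/l)\gamma(k)+O\big((l^{-1}+l/n)\log l\big)\Big\}$$

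to $s_n$, where $nx$ is any point of the tile. Sum over the $O(n^2/l^2)$ tiles and use Lemma 1 to get $s_n\to\Lambda(g)$.

In both cases, Lemmas 2 and 4 give, uniformly on the grid,

$$d_M(hI)=\{V(nh)^{-2}+B(I)h^4\}(1+o(1)),$$

$$\mathrm{CV}^\circ(hI)=V_*(nh)^{-2}+B(I)h^4+o_P\big((nh)^{-2}+h^4\big).$$

Hence $n^2h_M^6\to V/(2B(I))$. There are three cases for $\hat h$.

If $V_*>0$, then likewise $n^2\hat h^6\to V_*/(2B(I))$.

If $V_*=0$, fix $t>0$. For $h\ge tn^{-1/3}$ we have $n^{4/3}\mathrm{CV}^\circ\ge B(I)t^4-o_P(1)$, while the value at the grid point nearest $tn^{-1/3}/2$ is $B(I)t^4/16+o_P(1)$. Hence $n^{1/3}\hat h\to0$.

If $V_*<0$, then $\mathrm{CV}^\circ(h_-I)=(V_*+o_P(1))(nh_-)^{-2}$, while $\mathrm{CV}^\circ(hI)\ge(V_*-o_P(1))(nh)^{-2}$ uniformly. Hence $\hat h/h_-\to1$.

Substitution in the expansion of $d_M$ gives the limit of $Q_n$. □

PROOF OF THEOREM 2. (i) By Theorem 1, optimality is equivalent to $\int\Omega\log(\rho_D/\rho_K)=0$. This holds if $\rho_D/\rho_K$ is constant. Conversely, Proposition 1 supplies Gaussian fields with $f_0=2+\cos2p\theta$ and with $f_0=2+\sin2p\theta$, for each $p\ge1$. Optimality for all of them makes every nonconstant Fourier coefficient of the continuous, $\pi$-periodic function $\log(\rho_D/\rho_K)$ vanish.

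(ii) Put $\nu(\theta)=\int_0^\infty\hat g(te_\theta)\,t\,dt$, where $\hat g=\sum_i|\hat1_{T_i}|^2/\sum_i|T_i|$ is nonnegative and integrable. Let $e_{\theta_0}$ be normal to an edge of $T_1$. The length of the chord $\{x\in T_1:x\cdot e_{\theta_0}=y\}$ is continuous and piecewise linear on its support $[y_0,y_1]$. Its end values $\alpha,\beta$ are not both 0. Integration by parts gives

$$\hat1_{T_1}(te_{\theta_0})=\frac{\alpha e^{-ity_0}-\beta e^{-ity_1}}{it}+O(t^{-2}).$$

Thus $\nu(\theta_0)=\infty$. By Fatou's lemma, $\nu(\theta)\to\infty$ as $\theta\to\theta_0$ modulo $\pi$.

In Proposition 1, take $f_0(\theta)=1+\beta_d\cos^{2d}(\theta-\theta_0)$, with $\beta_d$ chosen so that the second term has integral 1. As $d\to\infty$, (5.8) gives $\Lambda(g)=(2\pi)^{-2}\int f_0\nu\to\infty$. By (5.8) and the decay of $\hat K$, both $\Lambda(K)$ and $V>0$ stay bounded. Hence $V_*/V\to\infty$. □

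PROOF OF THEOREM 3. For radial $\phi$, rescaling $t$ in (3.1) gives $\Lambda(\phi_A)=\phi(0)u(A)$. Define

$$F(s,A)=\frac{M(A)+2\kappa(s-u(A))/\det A}{1+|s|},\qquad F(\pm\infty,A)=\frac{\pm2\kappa}{\det A}.$$

This is jointly continuous for $s\in[-\infty,\infty]$ and positive definite $A$. By Lemmas 2 and 4, uniformly over $H=n^{-1/3}A\in\mathcal H_n$ with $A$ in a compact set,

$$n^{4/3}d_M(H)=M(A)+o(1),\qquad\frac{n^{4/3}\mathrm{CV}^\circ(H)}{1+|s_n|}=F(s_n,A)+o_P(1). \tag{5.9}$$

By (5.5), on all of $\mathcal H_n$ we have $n^{4/3}d_M(H)\ge c(1/\det A+\|A\|^4)$. The right side has compact sublevel sets, and $M$ obeys the same bound. Hence $\mathcal G_C=\{A:M(A)\le C\min M\}$ is compact for each $C\geq1$. Since $\mathcal H_n$ is full, $n^{4/3}\min d_M\to\min M>0$. It follows that, for $C'<C$ and large $n$, the event $Q_n\le C'$ implies $n^{1/3}\hat H\in\mathcal G_C$.

By passing to subsequences, we may assume $s_n\to s\in[-\infty,\infty]$. Suppose that no point of $\mathcal G_C$ is a global minimizer of $F(s,\cdot)$. Then some $A_1$ has $F(s,A_1)<\min_{\mathcal G_C}F(s,\cdot)$. Approximating $A_1$ from $n^{1/3}\mathcal H_n$ and using (5.9), we get $P(n^{1/3}\hat H\in\mathcal G_C)\to0$. Hence $P(Q_n\le C')\to0$ for each $C'<C$.

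For (ii), the hypothesis gives $F(s,tA)\to-\infty$ as $t\downarrow0$. So $F(s,\cdot)$ has no minimizer, and every $C$ may be used.

For (i), it suffices to find one $C>1$ that works for all $s$. Suppose there is none. Letting $C\downarrow1$, compactness and continuity give a minimizer $A_*$ of $M$ that also minimizes some $F(s,\cdot)$. This $s$ is finite, because $\pm1/\det A$ has no minimizer. Both gradients vanish at $A_*$, and hence so does the gradient of $(s-u(A))/\det A$. Since $u(tA)=u(A)$, differentiation along the ray through $A_*$ gives $s=u(A_*)$. It follows that $\nabla u(A_*)=0$, contrary to the hypothesis. □

PROOF OF COROLLARY 1. By (4.2) and symmetry, $u=\tau+A_{22}/\operatorname{tr}A$ under $P^{(1)}$, and $u=\tau+A_{11}/\operatorname{tr}A$ under $P^{(2)}$. Neither function has a critical point, so Theorem 3(i) applies.

Since $f^{(1)}+f^{(2)}=1+2\tau$, the two covariances cancel at every lag $k\ne0$. Every $E_j$ contains 0, so the two values of $s_n$ have a sum tending to $1+2\tau$. Each subsequence therefore has a further subsequence along which $\limsup s_n\le\tau+1/2$ for one fixed $i$. Also, $\sup u=1+\tau$, and $R(1+\tau)<\kappa$ is equivalent to

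$$\tau+1/2<\{1-R/(2\kappa)\}(1+\tau).$$

Apply Theorem 3(ii) along that further subsequence. □

PROOF OF THEOREM 4. The cells of $J^{-1}\mathbb Z^2$ have diameter $o(\delta)$, uniformly on $\mathcal H_n$. So $E_j$ has at most $c\delta^2N$ points, and $p_j=O(\delta^2)$. Since $E_j$ is symmetric, (5.7) holds. By Lemma 3 and (5.5), it suffices to show that $NX(H)\to0$ uniformly. This amounts to

$$\sum_k\phi(k)\gamma(k)\to0,\qquad\text{where }\phi(x)=K(J^{-1}x)\,1(x\notin\delta JD_K).$$

The function $\phi$ vanishes on the disc of radius $\ell=\delta\lambda\min\rho_K$, and $\ell\to\infty$ uniformly. On cells that meet the convex boundary of $\delta JD_K$, its oscillation is bounded. By (5.4), these cells contribute $O(1/\ell)$ to (5.3). On all other cells that meet its support, the oscillation is at most $c/\lambda$. The support lies in a strip of width $c\lambda$, so at most $c\lambda t$ of these cells have $|k|\le t$. By (5.4), they also contribute $O(1/\ell)$. Thus, whatever the eccentricity of $H$,

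$$\sum_k\phi(k)\gamma(k)=\int\phi G+O(\eta(\ell)).$$

Substitute $x=tJe_\theta$ and put $\Omega_J(\theta)=G(Je_\theta)\det J$. Then

$$\int\phi G=\int\Omega_J(\theta)\int_{\delta\rho_K(\theta)}^\infty K(te_\theta)\frac{dt}{t}\,d\theta.$$

The map $\theta\mapsto\arg(Je_\theta)$ is a diffeomorphism of the circle with derivative $\det J/|Je_\theta|^2$. Hence $\int\Omega_J=0$ and $\int|\Omega_J|=\int|\Omega|$. By the definition (3.2) of $\rho_K$, the inner integral equals

$$\kappa\log(1/\delta)-\int_0^{\delta\rho_K(\theta)}\{K(te_\theta)-\kappa\}\frac{dt}{t}=\kappa\log(1/\delta)+O(\delta).$$

The leading term does not depend on $\theta$, so $\int\phi G=O(\delta)$ uniformly in $H$.

Therefore $\mathrm{CV}^\circ(H)/d_M(H)$ and $d_A(H)/d_M(H)$ both tend to 1 in probability, uniformly on $\mathcal H_n$. Both conclusions follow. □

## REFERENCES

BALL, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* **88** 69–84.

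BESAG, J. and MONDAL, D. (2005). First-order intrinsic autoregressions and the de Wijs process. *Biometrika* **92** 909–920.

CARMACK, P. S., SCHUCANY, W. R., SPENCE, J. S., GUNST, R. F., LIN, Q. and HALEY, R. W. (2009). Far casting cross-validation. *J. Comput. Graph. Statist.* **18** 879–893.

CHU, C.-K. and MARRON, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* **19** 1906–1918.

DE BRABANTER, K., CAO, F., GIJBELS, I. and OPSOMER, J. (2018). Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika* **105** 681–690.

DE LEEUW, S. W., PERRAM, J. W. and SMITH, E. R. (1980). Simulation of electrostatic systems in periodic boundary conditions. I. Lattice sums and dielectric constants. *Proc. Roy. Soc. London Ser. A* **373** 27–56.

FRANCISCO-FERNÁNDEZ, M. and OPSOMER, J. D. (2005). Smoothing parameter selection methods for nonparametric regression with spatially correlated errors. *Canad. J. Statist.* **33** 279–295.

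GARDNER, R. J. and ZHANG, G. (1998). Affine inequalities and radial mean bodies. *Amer. J. Math.* **120** 505–528.

HALL, P., LAHIRI, S. N. and POLZEHL, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* **23** 1921–1936.

HÄRDLE, W. and MARRON, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* **13** 1465–1481.

HART, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. Ser. B* **53** 173–187.

LIU, S. and KONG, X. (2025). Nonparametric regression and error covariance function estimation: Beyond short-range dependence. arXiv:2504.19071.

MEILÁN-VILA, A., CRUJEIRAS, R. M. and FRANCISCO-FERNÁNDEZ, M. (2021). Nonparametric estimation of circular trend surfaces with application to wave directions. *Stoch. Environ. Res. Risk Assess.* **35** 923–939.

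NORDMAN, D. J. and LAHIRI, S. N. (2004). On optimal spatial subsample size for variance estimation. *Ann. Statist.* **32** 1981–2027.

OPSOMER, J., WANG, Y. and YANG, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* **16** 134–153.

ROBERTS, D. R. et al. (2017). Cross-validation strategies for data with temporal, spatial, hierarchical, or phylogenetic structure. *Ecography* **40** 913–929.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

WOOD, S. N. (2024). On neighbourhood cross validation. arXiv:2404.16490.

YAGHJIAN, A. D. (1980). Electric dyadic Green's functions in the source region. *Proc. IEEE* **68** 248–263.
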